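\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\lip}{lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{A Direct Proof of the Generalized Mordukhovich Criterion\\ on Smooth Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yao, Meng, Li and Yang that characterizes the Lipschitz-like property relative to a smooth manifold by projectional coderivatives. All six equivalent conditions and the exact modulus are obtained under the original assumptions. The main step is to minimize one explicit function over a compact piece of the graph and to differentiate it at the minimizer. Ekeland's principle, subdifferential calculus and the classical Mordukhovich criterion are not used. The same argument proves the criterion for a class of sets containing both smooth manifolds and closed convex sets.
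\end{abstract}

\noindent\textbf{Keywords:} relative Lipschitz-like property, projectional coderivative, smooth manifold, Mordukhovich criterion

\smallskip
\noindent\textbf{MSC Classification:} 49J53, 49K40, 90C31

\section{Introduction}

The Lipschitz-like property, introduced by Aubin \cite{Aubin}, bounds the rate at which the solutions of a problem can move when a parameter is perturbed. In finite dimensions, the Mordukhovich criterion \cite{Mord92}, \cite[Theorem 9.40]{RW} decides this property, and computes its modulus, from the coderivative at a single point. When the parameter is confined to a set $X$, the normals to $X$ enter the coderivative although they say nothing about stability. Meng, Li, Yao and Yang \cite{MLYY} removed them by projecting onto the tangent cones of $X$. With the resulting projectional coderivative they obtained a criterion for closed convex $X$. The criterion for a $\mathcal C^1$ manifold $X$, which is our subject, is due to Yao, Meng, Li and Yang \cite[Theorem 4.3]{YMLY}.

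We know of two approaches to the manifold case. The proof in \cite{YMLY} first establishes a fixed-point expression for the projectional coderivative. It then adapts the proof of \cite[Theorem 2.2]{MLYY}, where Ekeland's principle and a nonsmooth optimality condition produce a normal to the graph, and the error terms must be balanced against the bending of $X$. Earlier, Daniilidis and Pang \cite[Proposition 18]{DP} had obtained sufficiency and the modulus by extending the mapping constantly along the normal space, comparing the normal cones and the moduli of the two mappings, and applying the classical criterion. This leaves the main difficulty to the classical criterion, which has a substantial proof of its own. For example, its simplified proof by Nam and Lafferriere \cite{NL} rests on the singular subdifferential test for Lipschitz continuity and on a description of the Lipschitz-like property by distance functions.

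Our objective is a proof that works directly from the definitions. It has two ingredients. First, a violation of the Lipschitz-like inclusion determines a function, \eqref{eq:phi} below, that is differentiable at its minimizer on the graph. Its gradient yields a regular normal whose first component is \emph{exactly} a unit secant of $X$, so there is no sum rule to apply and no error term to estimate. Second, the three coderivative mappings in the theorem are trivially nested. We prove sufficiency for the smallest and necessity for the largest, which makes the fixed-point expression unnecessary. Apart from elementary analysis, the only result quoted in the proof is the description of the tangent and normal spaces of a manifold. In particular, the case $X=\R^n$ is a complete proof of the classical criterion.

Several ideas are borrowed. The necessity estimate is the usual one; see \cite[Theorem 2.1]{MLYY} and \cite[Lemma 3.2]{MWY}. The plan of finding a normal by minimizing a penalized distance to the offending parameter underlies the Ekeland arguments in \cite{MLYY,YMLY} and \cite[Lemma 3.3]{MWY}. Rounding off a norm is a familiar device, as is the use of compactness and smooth auxiliary problems in finite dimensions; compare the method of metric approximations in \cite{Mord18}. What we add is the choice of \eqref{eq:phi} and the arrangement of the proof around it. The chain and sum rules of \cite{YMLY} are separate results and are not treated here.

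Section~\ref{s:prelim} fixes the notation, and Section~\ref{s:manifold} records what is needed about manifolds. The theorem is proved in Section~\ref{s:main}. Section~\ref{s:other}, on which that proof does not depend, carries the argument over to other sets.

\section{Preliminaries}\label{s:prelim}

Our terminology is that of \cite{RW}. Norms are Euclidean, $\B$ is the closed unit ball, $d(z,C)$ is the distance from $z$ to $C$, and $\proj_C$ is the nearest-point mapping onto $C$.

\subsection{Cones and coderivatives}

Let $z\in C$. The tangent cone $T_C(z)$ consists of the limits of sequences $w_k$ such that $z+t_kw_k\in C$ for some $t_k\searrow0$. Its polar is the regular normal cone
\[
\widehat N_C(z)=\{v\mid \langle v,z'-z\rangle\le o(\|z'-z\|)\ \text{ for } z'\in C\}.
\]
The limiting normal cone $N_C(z)$ consists of the limits of sequences $v_k\in\widehat N_C(z_k)$ with $z_k\to z$ in $C$. It is a closed cone containing $\widehat N_C(z)$. If a function $\varphi$ is differentiable at $z$ and has a local minimum over $C$ there, its first-order expansion shows that
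\begin{equation}\label{eq:fermat}
-\nabla\varphi(z)\in\widehat N_C(z).
\end{equation}
The set $C$ is locally closed at $z$ if its intersection with some closed ball centered at $z$, of positive radius, is closed.

Throughout the paper we fix $S:\R^n\rightrightarrows\R^m$, a set $X\subset\R^n$, and points $\bar x\in X$ and $\bar u\in S(\bar x)$. The restriction $S|_X$ has the graph
\[
G:=\gph S\cap(X\times\R^m),
\]
and its coderivative is given by
\[
D^*S|_X(\bar x\mid\bar u)(u^*):=\{x^*\mid (x^*,-u^*)\in N_G(\bar x,\bar u)\}.
\]
The outer norm of a mapping $H$ whose graph is a cone is
\[
|H|^+:=\sup\{\|v\|\mid v\in H(u^*),\ \|u^*\|\le1\}.
\]

\subsection{The relative modulus and the projectional coderivative}

\begin{definition}[{\cite[Definition 9.36]{RW}}]
Call a number $\kappa\ge0$ \emph{admissible} if $\bar x$ and $\bar u$ have neighborhoods $V$ and $W$ such that
\begin{equation}\label{eq:aubin}
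S(x)\cap W\subset S(x')+\kappa\|x-x'\|\B\qquad\text{for all }x,x'\in X\cap V.
\end{equation}
The modulus $\ell:=\lip_XS(\bar x\mid\bar u)\in[0,\infty]$ is the infimum of the admissible numbers. We say that $S$ is \emph{Lipschitz-like relative to $X$ at $\bar x$ for $\bar u$} if $\gph S$ is locally closed at $(\bar x,\bar u)$ and $\ell<\infty$.
\end{definition}

\begin{definition}[{\cite[Definition 2.2]{MLYY}}]\label{d:proj}
The \emph{projectional coderivative} is defined as follows: $v\in D^*_XS(\bar x\mid\bar u)(u^*)$ if there are
\[
(x_k,u_k)\in G,\qquad (x_k^*,-u_k^*)\in N_G(x_k,u_k),\qquad v_k\in\proj_{T_X(x_k)}(x_k^*)
\]
with $(x_k,u_k)\to(\bar x,\bar u)$ and $(v_k,u_k^*)\to(v,u^*)$.
\end{definition}

The criterion involves the three mappings
\begin{align*}
H_1(u^*)&:=D^*S|_X(\bar x\mid\bar u)(u^*)\cap T_X(\bar x),\\
H_2(u^*)&:=\proj_{T_X(\bar x)}D^*S|_X(\bar x\mid\bar u)(u^*),\\
H_3(u^*)&:=D^*_XS(\bar x\mid\bar u)(u^*).
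\end{align*}
Their graphs are cones containing the origin. A tangent vector is its own projection, and constant sequences are allowed in Definition~\ref{d:proj}. Hence
\begin{equation}\label{eq:nest}
H_1(u^*)\subset H_2(u^*)\subset H_3(u^*)\qquad\text{for all }u^*\in\R^m.
\end{equation}

\section{Tangents and secants of smooth manifolds}\label{s:manifold}

The set $X$ is a \emph{smooth manifold around $\bar x$} if $X\cap O=\{x\in O\mid F(x)=0\}$ for an open neighborhood $O$ of $\bar x$ and a $\mathcal C^1$ mapping $F:O\to\R^{n-d}$ with $\nabla F(\bar x)$ surjective. Such a set is locally closed at $\bar x$. We shrink $O$ so that $\nabla F$ is surjective on all of $O$. The one fact we quote is that
\begin{equation}\label{eq:spaces}
T_X(x)=\ker\nabla F(x),\qquad N_X(x)=\widehat N_X(x)=T_X(x)^\perp\qquad\text{for }x\in X\cap O;
\end{equation}
see \cite[Example 6.8]{RW}. It has two standard consequences.

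\begin{proposition}[Tangents and secants]\label{p:manifold}
Let $X$ be a smooth manifold around $\bar x$.
\begin{description}
\item[(a)] The orthogonal projector $P_x$ onto $T_X(x)$ depends continuously on $x\in X\cap O$.
\item[(b)] If $a_k,x_k\to\bar x$ in $X$, $a_k\ne x_k$ and $(a_k-x_k)/\|a_k-x_k\|\to e$, then $e\in T_X(\bar x)$.
\end{description}
\end{proposition}

\begin{proof}
We have $P_x=I-A^\top(AA^\top)^{-1}A$ with $A=\nabla F(x)$, which gives (a). Since $F$ is $\mathcal C^1$,
\[
0=F(a_k)-F(x_k)=\nabla F(\bar x)(a_k-x_k)+o(\|a_k-x_k\|).
\]
Dividing by $\|a_k-x_k\|$ and passing to the limit gives $\nabla F(\bar x)e=0$, which is (b).
\end{proof}

\section{The criterion relative to a smooth manifold}\label{s:main}

In this section $X$ is a smooth manifold around $\bar x$, and $\gph S$ is locally closed at $(\bar x,\bar u)$. Then $G$ is locally closed at $(\bar x,\bar u)$ as well. We begin with an upper bound for the largest mapping in \eqref{eq:nest}.

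\begin{lemma}[Necessity]\label{l:nec}
If $\kappa$ is admissible, then $\|v\|\le\kappa\|u^*\|$ whenever $v\in H_3(u^*)$.
\end{lemma}

\begin{proof}
Take open neighborhoods $V\subset O$ and $W$ satisfying \eqref{eq:aubin}. Let $(x,u)\in G\cap(V\times W)$, $(x^*,-u^*)\in\widehat N_G(x,u)$ and $w\in T_X(x)$. Choose $t_k\searrow0$ and $w_k\to w$ with $x+t_kw_k\in X\cap V$. By \eqref{eq:aubin} there are $u_k\in S(x+t_kw_k)$ with $\|u_k-u\|\le\kappa t_k\|w_k\|$. The definition of a regular normal gives
\[
t_k\langle x^*,w_k\rangle\le\langle u^*,u_k-u\rangle+o(t_k)\le\kappa t_k\|u^*\|\,\|w_k\|+o(t_k),
\]
and therefore
\begin{equation}\label{eq:pairing}
\langle x^*,w\rangle\le\kappa\|u^*\|\,\|w\|.
\end{equation}
The choice $w=P_xx^*$ yields $\|P_xx^*\|\le\kappa\|u^*\|$. As $P_x$ is continuous in $x$ and $V\times W$ is open, this inequality extends to all $(x^*,-u^*)\in N_G(x,u)$ with $(x,u)\in G\cap(V\times W)$. It then passes to the limit in Definition~\ref{d:proj}.
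\end{proof}

The main step is a matching lower bound for the smallest mapping.

\begin{lemma}[Sufficiency]\label{l:suf}
If $0<\kappa<\ell$, then there are $e$ and $u^*$ with
\[
e\in H_1(u^*),\qquad\|e\|=1,\qquad\|u^*\|\le1/\kappa.
\]
\end{lemma}

\begin{proof}
Fix $\lambda\in(\kappa,\ell)$. Since $\lambda$ is not admissible, there are $a_k,b_k\to\bar x$ in $X$ and $c_k\to\bar u$ with
\begin{equation}\label{eq:violation}
c_k\in S(b_k),\qquad c_k\notin S(a_k)+\lambda r_k\B,\qquad\text{where } r_k:=\|b_k-a_k\|.
\end{equation}
In particular $r_k>0$. Let $U$ be a closed ball centered at $(\bar x,\bar u)$ with $G\cap U$ compact. For large $k$ this set contains $(b_k,c_k)$. Let $(x_k,u_k)$ minimize
\begin{equation}\label{eq:phi}
\varphi_k(x,u):=\kappa\|x-a_k\|+\sqrt{\|u-c_k\|^2+(\lambda-\kappa)^2r_k^2}
\end{equation}
over $G\cap U$. Then
\[
\kappa\|x_k-a_k\|+\|u_k-c_k\|\le\varphi_k(x_k,u_k)\le\varphi_k(b_k,c_k)=\lambda r_k .
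\]
This estimate shows that $(x_k,u_k)\to(\bar x,\bar u)$, so for large $k$ the point $(x_k,u_k)$ is interior to $U$ and is a local minimizer over $G$. It also shows that $x_k\ne a_k$: otherwise $u_k$ would be a point of $S(a_k)$ within $\lambda r_k$ of $c_k$, contrary to \eqref{eq:violation}. Hence $\varphi_k$ is differentiable at $(x_k,u_k)$, and the square root in \eqref{eq:phi} has gradient of norm at most $1$. Applying \eqref{eq:fermat} to $\varphi_k/\kappa$, with $u_k^*:=\nabla_u\varphi_k(x_k,u_k)/\kappa$, we obtain
\begin{equation}\label{eq:normal}
(e_k,-u_k^*)\in\widehat N_G(x_k,u_k),\qquad e_k:=\frac{a_k-x_k}{\|a_k-x_k\|},\qquad\|u_k^*\|\le\frac1\kappa .
\end{equation}
Along a subsequence $(e_k,u_k^*)\to(e,u^*)$, with $\|e\|=1$ and $\|u^*\|\le1/\kappa$. Then $(e,-u^*)\in N_G(\bar x,\bar u)$ by definition, and $e\in T_X(\bar x)$ by Proposition~\ref{p:manifold}(b).
\end{proof}

The two bounds give the whole of \cite[Theorem 4.3]{YMLY}.

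\begin{theorem}[Generalized Mordukhovich criterion on a smooth manifold]\label{t:main}
Let $S:\R^n\rightrightarrows\R^m$, let $X\subset\R^n$ be a smooth manifold around $\bar x\in X$, and let $\bar u\in S(\bar x)$. If $\gph S$ is locally closed at $(\bar x,\bar u)$, then each of the following conditions implies all the others.
\begin{description}
\item[(a)] $S$ is Lipschitz-like relative to $X$ at $\bar x$ for $\bar u$.
\item[(b)] $\proj_{T_X(\bar x)}D^*S|_X(\bar x\mid\bar u)(0)=\{0\}$.
\item[(c)] $|\proj_{T_X(\bar x)}D^*S|_X(\bar x\mid\bar u)|^+<\infty$.
\item[(d)] $D^*S|_X(\bar x\mid\bar u)(0)\cap T_X(\bar x)=\{0\}$.
\item[(e)] $D^*S|_X(\bar x\mid\bar u)(0)=N_X(\bar x)$.
\item[(f)] $D^*_XS(\bar x\mid\bar u)(0)=\{0\}$.
\end{description}
Whether or not they hold,
\begin{equation}\label{eq:modulus}
\lip_XS(\bar x\mid\bar u)=\bigl|\proj_{T_X(\bar x)}D^*S|_X(\bar x\mid\bar u)\bigr|^+ .
\end{equation}
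\end{theorem}

\begin{proof}
For $0<\kappa<\ell$, Lemma~\ref{l:suf} gives $\kappa e\in H_1(\kappa u^*)$ with $\|\kappa u^*\|\le1$, so $|H_1|^+\ge\kappa$. For admissible $\kappa$, Lemma~\ref{l:nec} gives $|H_3|^+\le\kappa$. Together with \eqref{eq:nest}, this shows that
\[
\ell\le|H_1|^+\le|H_2|^+\le|H_3|^+\le\ell ,
\]
which proves \eqref{eq:modulus} and (a) $\Leftrightarrow$ (c).

[(a) $\Rightarrow$ (f) $\Rightarrow$ (b) $\Rightarrow$ (d)] The first implication is Lemma~\ref{l:nec} with $u^*=0$. The other two follow from $0\in H_1(0)\subset H_2(0)\subset H_3(0)$.

[(d) $\Rightarrow$ (a)] If $\ell=\infty$, then Lemma~\ref{l:suf} with $\kappa=1,2,\dots$ gives unit vectors $e_j\in T_X(\bar x)$ and $u_j^*\to0$ with $(e_j,-u_j^*)\in N_G(\bar x,\bar u)$. Both cones are closed, so any cluster point of $(e_j)$ is a unit vector in $H_1(0)$, and (d) fails.

[(b) $\Leftrightarrow$ (e)] By \eqref{eq:spaces}, condition (b) says that $D^*S|_X(\bar x\mid\bar u)(0)\subset N_X(\bar x)$. The opposite inclusion always holds: if $v\in N_X(\bar x)=\widehat N_X(\bar x)$, then $(v,0)\in\widehat N_G(\bar x,\bar u)$ because $G\subset X\times\R^m$.
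\end{proof}

\begin{remark}
The fixed-point expression $H_1=H_2=H_3$ of \cite[Proposition 3.3(c)]{YMLY} was not needed, but it also has a short proof. Let $(x,u)\in G$ with $x\in O$. Since $T_G(x,u)\subset T_X(x)\times\R^m$, replacing $(x^*,-u^*)$ by $(P_xx^*,-u^*)$ does not change its inner product with any vector of $T_G(x,u)$. This replacement therefore maps $\widehat N_G(x,u)$ into itself, and by continuity of $P_x$ it maps $N_G(x,u)$ into itself. In Definition~\ref{d:proj} we thus have $(v_k,-u_k^*)\in N_G(x_k,u_k)$ and $P_{x_k}v_k=v_k$. A diagonal argument gives $(v,-u^*)\in N_G(\bar x,\bar u)$, and continuity gives $P_{\bar x}v=v$. Hence $H_3(u^*)\subset H_1(u^*)$.
\end{remark}

\section{The criterion relative to other sets}\label{s:other}

The derivation of \eqref{eq:pairing} used no property of $X$, and that of \eqref{eq:normal} used only the local closedness of $G$. The manifold can therefore be replaced by any set with the following counterparts of Proposition~\ref{p:manifold}.
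\begin{description}
\item[(A1)] For every $x\in X$ near $\bar x$, every $w\in T_X(x)$ and every sequence $x_k\to x$ in $X$, there are $w_k\in T_X(x_k)$ with $w_k\to w$.
\item[(A2)] $d(a-x,T_X(x))=o(\|a-x\|)$ as $a,x\to\bar x$ in $X$.
\end{description}
For locally closed sets, (A1) is Clarke regularity at all points near $\bar x$ \cite[Corollary 6.29]{RW}. Condition (A2) is of the type called near convexity in \cite{SA}.

\begin{theorem}[Criterion under (A1) and (A2)]\label{t:other}
Let $G$ be locally closed at $(\bar x,\bar u)$, and let $X$ satisfy {\rm(A1)} and {\rm(A2)}. Then
\[
\lip_XS(\bar x\mid\bar u)=|D^*_XS(\bar x\mid\bar u)|^+,
\]
and this number is finite if and only if $D^*_XS(\bar x\mid\bar u)(0)=\{0\}$.
\end{theorem}

\begin{proof}
Let $\kappa$ be admissible. By (A1), inequality \eqref{eq:pairing} extends to all $(x^*,-u^*)\in N_G(x,u)$ and $w\in T_X(x)$, for $(x,u)\in G$ near $(\bar x,\bar u)$. If $p\in\proj_{T_X(x)}(x^*)$, then $t=1$ minimizes $\|x^*-tp\|^2$ over $t>0$, so $\langle x^*,p\rangle=\|p\|^2$. Taking $w=p$ gives $\|p\|\le\kappa\|u^*\|$. Thus Lemma~\ref{l:nec} remains true. It gives $|H_3|^+\le\ell$, and $H_3(0)=\{0\}$ when $\ell<\infty$.

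Now let $0<\kappa<\ell$, and take a subsequence in \eqref{eq:normal} with $(e_k,u_k^*)\to(e,u^*)$. Choose $p_k\in\proj_{T_X(x_k)}(e_k)$. By (A2) we have $\|p_k-e_k\|\to0$, so $e\in H_3(u^*)$, with $\|e\|=1$ and $\|u^*\|\le1/\kappa$. Hence $|H_3|^+\ge\ell$. The graph of $H_3$ is an outer limit and so is closed. If $\ell=\infty$, letting $\kappa\to\infty$ therefore produces a unit vector in $H_3(0)$.
\end{proof}

Smooth manifolds satisfy (A1) and (A2) by Proposition~\ref{p:manifold}. Closed convex sets satisfy them because $T_X(x)$ is then the closure of $\R_+(X-x)$, so we recover the criterion of \cite[Theorem 2.4]{MLYY}. They also hold at the boundary points of $\{x\in\R^2\mid\|x\|\ge1\}$, which belongs to neither class. The next example shows that the condition on secants cannot be omitted.

\begin{example}
Let $X=\{(t^2,t^3)\mid t\in\R\}$, let $S(t^2,t^3)=\{t|t|\}$ with $S$ empty off $X$, and let $\bar x=0$ and $\bar u=0$. The tangent cone of $X$ is $\R(1,\tfrac32t)$ for $t\neq0$ and $\R_+(1,0)$ for $t=0$, so (A1) holds. Comparing the parameters $t$ and $-t$ shows that $\ell=\infty$.

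For $t\ne0$, a normal $(x^*,-u^*)$ to $G$ satisfies $|x_1^*+\tfrac32tx_2^*|=|u^*|$. A regular normal at the origin satisfies $x_1^*\le u^*$, since $(1,0,1)$ is tangent to $G$ there. So every limiting normal at the origin satisfies $x_1^*\le|u^*|$. In all cases the projection of $x^*$ onto the tangent cone has norm at most $|u^*|$. Thus $D^*_XS(\bar x\mid\bar u)(0)=\{0\}$, although $S$ is not Lipschitz-like relative to $X$ at $\bar x$ for $\bar u$.
\end{example}

\section{Conclusions}

We derived the generalized Mordukhovich criterion on a smooth manifold, with its exact modulus, from two estimates. The Lipschitz-like inclusion bounds the tangential part of every normal to the graph. A violation of the inclusion yields, through one minimization, a regular normal whose first component is a secant of $X$. The geometry of $X$ is needed only when passing to the limit, so the classical, convex and manifold criteria all follow from the same argument.

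\end{document}
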